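# Lower Bounds on the Insertions, Memory and Synthesis Time of Stealthy Sensor Deception Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meira-Góes, Kang, Kwong and Lafortune synthesize stealthy sensor deception attacks by pruning a game structure called the AIDA. For a plant with $n$ states and a supervisor with $m$ states, it has $O(\mathsf N)$ states, where $\mathsf N=4^nm$ in general and $\mathsf N=n^2m$ under full observation. We show how far their results can be improved.

First, we estimate the number of edits per event at which bounded attackers become as powerful as unbounded ones. Its worst-case value is $\Theta(nm)$ under full observation. Under partial observation, it is $m\,e^{(1+o(1))\sqrt{n\ln n}}$ with one compromised event (for $m\ge 2n$), and $m2^n$ up to a factor polynomial in $n$ with two or more (for $m\ge n^5$).

Second, on some systems every successful attacker needs $\Omega(\mathsf N/\log^3\mathsf N)$ memory states.

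Third, without any complexity assumption, no deterministic word RAM decides whether an attack exists in time $(4-\varepsilon)^nm^{O(1)}$, or in time $O((n+m)^{3-\varepsilon})$ under full observation. The base 4 and the exponent 3 are attained when the alphabet is fixed and, for bounded attackers, the edit bound is fixed. The memory and time bounds need only one compromised event.

**Keywords:** Discrete Event Systems; Supervisory Control; Deception Attacks; Lower Bounds.

## 1 Introduction

The supervisor of a cyber-physical system knows the plant only through its sensors. An attacker who inserts and deletes sensor readings may therefore steer the plant into a critical state while showing the supervisor a behavior that looks normal. Meira-Góes et al. (2020) formalized such stealthy attacks for discrete event systems. They distinguished *interruptible*, *bounded* and *unbounded* attackers, according to how many edits can be completed before the plant moves again. They solved the three synthesis problems by pruning the All Insertion-Deletion Attack structure (AIDA), whose size is exponential in that of the plant. Their basic pruning procedure takes time quadratic in this size.

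Three questions follow. How large must the bound on the edits be before an analysis of bounded attackers also covers unbounded ones? Must an attacker store a whole state of the AIDA? Can the existence of an attack be decided much faster than the AIDA can be built?

Related attack models were studied by Su (2018, 2020), Lin et al. (2020) and Zhang et al. (2021). These works give constructions of at least exponential worst-case size. We are not aware of published lower bounds for any of the three questions.

Partial observation is known to make games EXPTIME-complete (Reif, 1984) and supervisors exponentially large (Tsitsiklis, 1989). Those results do not determine the cost of attack synthesis. Here the attacker and the detector estimate the state of the *same* plant, and it is not evident that the two estimates can carry independent information.

Sharp time bounds are known for opacity (Balun et al., 2023) and for simulation (Groote and Martens, 2024), assuming the Strong Exponential Time Hypothesis. Adachi et al. (1984) and Berkholz (2013) proved unconditional bounds for pebble games, but lose a constant factor in the exponent.

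In this paper, we answer the three questions up to lower-order factors. Theorem 1 locates the point at which bounded and unbounded attackers coincide. A second compromised event moves this point from subexponential to exponential. Theorems 2 and 3 show that the size of the AIDA is, up to polylogarithmic factors, a lower bound on the attacker's memory and on deterministic synthesis time. Both rest on a plant with $r+10$ states in which each of the two estimates stores $r$ freely writable bits.

To avoid a loss in the exponent, Theorem 3 also uses the simulation of random access machines by cyclic circuits, due to Heath et al. (2023) and Heath (2023). We prove the version that we need.

Sections 2 and 3 give the model and the upper bounds on time and memory. Section 4 compares bounded and unbounded attacks. Section 5 embeds games in the attack structure, and Section 6 derives the memory and time bounds. Section 7 concludes. The proofs are collected in the Appendix.

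## 2 Supervisory control system model

The plant is a deterministic automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function. Its events are divided into controllable and uncontrollable ones, $\Sigma=\Sigma_c\cup\Sigma_{uc}$, and into observable and unobservable ones, $\Sigma=\Sigma_o\cup\Sigma_{uo}$. For $S\subseteq X$, let $\Gamma_G(S)$ be the set of events defined at some state of $S$, and let $NX_e(S)$ be the set of $e$-successors of $S$.

The supervisor is a deterministic automaton $R=(Q,\Sigma,\mu,q_0)$. At state $q$ it enables the set $\Gamma_R(q)\supseteq\Sigma_{uc}$ of events defined at $q$. Its unobservable transitions are self-loops. Let $UR_q(S)$ be the set of plant states reachable from $S$ by unobservable events enabled at $q$. A set $X_{crit}\subseteq X$ of critical states is unreachable in the closed loop. Throughout, $n=|X|$ and $m=|Q|$.

Attacks are detected by the observer $\tilde R$ of the closed loop, which we call the *monitor*. Its states are pairs $(q,M)$, where $M\subseteq X$ is nonempty, and it starts at $(q_0,UR_{q_0}(\{x_0\}))$. It *accepts* an event $e\in\Sigma_o$ if $e\in\Gamma_R(q)\cap\Gamma_G(M)$, and then moves to
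$$q'=\mu(q,e),\qquad M'=UR_{q'}(NX_e(M)). \tag{1}$$
Any other received event reveals the attack.

Like Meira-Góes et al., we assume that controllable events are not enabled needlessly: $\Gamma_R(q)\cap\Sigma_c\subseteq\Gamma_G(M)$ at every reachable $(q,M)$. All systems constructed below satisfy this assumption.

## 3 The sensor deception attack problem

### 3.1 The attack model

The attacker observes $\Sigma_o$ and can edit the events of a compromised set $\Sigma_a\subseteq\Sigma_o$. We write $e_i$ for an insertion of $e$ and $e_d$ for a deletion.

An *E-state* is a triple $z=(B,q,M)$, where $B$ is the attacker's estimate of the plant state and $(q,M)$ is the monitor state. The initial E-state $z_0$ consists of the initial monitor state and $B=M$. An event $e\in\Sigma_o$ is *possible* at $z$ if $e\in\Gamma_R(q)\cap\Gamma_G(B)$. With $q'$ and $M'$ as in (1), define
$$
\begin{aligned}
z\cdot e&=(UR_{q'}(NX_e(B)),\,q',\,M') &&\text{if $e$ is possible and accepted},\\
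z\cdot e_d&=(UR_q(NX_e(B)),\,q,\,M) &&\text{if $e\in\Sigma_a$ is possible},\\
z\cdot e_i&=(UR_{q'}(B),\,q',\,M') &&\text{if $e\in\Sigma_a$ is accepted}.
\end{aligned}
$$
In all other cases the result is undefined. These are the undetected moves between the E-states of the AIDA. The number of E-states is at most
$$\mathsf N=4^nm\quad\text{in general},\qquad \mathsf N=n^2m\quad\text{if }\Sigma_{uo}=\emptyset .$$

An *answer* to $e$ is the letter $e$, or the letter $e_d$ if $e\in\Sigma_a$, followed by a finite string of insertions. An *initial answer* is a finite string of insertions.

**Definition 1.** An *attack function* $f_A$ specifies a set $f_A(\epsilon,\epsilon)$ of initial answers and, for edited strings $s$, sets $f_A(s,e)$ of answers to $e$. Its *histories* are defined inductively. Every member of $f_A(\epsilon,\epsilon)$ is a history. If $s$ is a history, $e$ is possible at $z_0\cdot s$ and $t\in f_A(s,e)$, then $st$ is a history.

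The function is *admissible* if all sets of answers consulted in this induction are nonempty. It is *stealthy* if $z_0\cdot s$ is defined for every history $s$.

### 3.2 Problem formulation and attack scenarios

**Problem 1.** Given $G$, $R$, $\Sigma_a$ and $X_{crit}$, decide whether some admissible and stealthy attack function has a history that ends in a goal E-state. The goal is $B\subseteq X_{crit}$ for a *strong attack*, and $B\cap X_{crit}\neq\emptyset$ for a *weak attack*.

The problem is posed in three scenarios.

- *Unbounded:* every set of answers has one element.
- *Bounded:* in addition, every answer has length at most a given $N_A\ge1$.
- *Interruptible:* every $f_A(s,e)$ is closed under nonempty prefixes, and $f_A(\epsilon,\epsilon)$ is closed under all prefixes.

An attack is *deletion-only* if it has one answer in each case and never inserts. Such an attack belongs to all three scenarios.

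*Remark.* We judge admissibility and success history by history, as the algorithms of Meira-Góes et al. do. We also subject initial answers to the restrictions of the scenario, and require stealth to continue after the damage. These last two conventions do not affect our lower bounds. In our systems, an initial insertion rules out damage, and the critical state has no outgoing transition.

**Definition 2.** The *memory* of $f_A$ is the least number of labels in a labelling $\lambda$ of its histories with the following property. If $\lambda(s)=\lambda(s')$ and $e$ is possible after both histories, then $f_A(s,e)=f_A(s',e)$, and $\lambda(st)=\lambda(s't)$ for every answer $t$ in this set.

An automaton that implements $f_A$ has at least this many states.

### 3.3 Upper bounds

Fix a scenario and a set $Z$ of E-states. An answer $t$ given at $z$ *stays in* $Z$ if $z\cdot t\in Z$. In the bounded scenario we also require $|t|\le N_A$. In the interruptible scenario, the prefixes that must accompany $t$ also have to lead into $Z$. The set $Z$ is *closed* if every event possible at a state of $Z$ has an answer that stays in $Z$.

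**Lemma 1.** An attack exists if and only if, for some closed set $Z$, a sequence of answers staying in $Z$, the first of them initial, leads from $z_0$ to a goal E-state. In that case some attack has memory at most $\mathsf N$.

By an *algorithm* we mean a deterministic random access machine (RAM) whose numbers have $O(\log\mathsf N)$ bits. It has unit-cost arithmetic, bitwise operations, comparisons and indirect addressing, and its working memory is initially zero. Standard graph techniques make pruning linear.

**Proposition 1.** For a fixed alphabet, the interruptible and unbounded cases of Problem 1 can be decided in time $O(n4^nm)$, and in time $O(n^2m)$ if $\Sigma_{uo}=\emptyset$. The bounded case costs a further factor $N_A$.

## 4 Bounded versus unbounded attacks

Fix the weak or the strong goal. For a system that has an unbounded attack, let $N^*$ be the least $N_A$ for which it has a bounded attack.

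### 4.1 Construction

**Definition 3.** A *lock* over an alphabet $\Delta$ consists of two partial deterministic automata over $\Delta$.

- The first, $A$, has state set $Y$ and two subsets $S,T\subseteq Y$. The image $S\cdot w$ must be nonempty for every word $w$.
- The second, $C$, has an initial state $c_0$ and a final state $c_f$.

A *key* is a word $w$ that leads $C$ from $c_0$ to $c_f$ and satisfies $T\subseteq S\cdot w$.

We place $A$ in the plant and $C$ in the supervisor, so that a successful attacker has to insert a whole key in one answer.

**Lemma 2.** Suppose that a lock has a shortest key of length $L$. Then there is a system with $\Sigma_a=\Delta$, at most $|Y|+5$ plant states, $|C|+2$ supervisor states and $O(|Y|)$ uncompromised events, such that $N^*=L+1$ for both goals. If $|S|=1$, all events are observable.

**Example 1.** Let $\Delta=\{h\}$. Let $A$ consist of cycles of lengths 2 and 3, let $S$ contain one state of each, and let $T$ contain the predecessors of these states. Let $C$ be a cycle of length 5 in which $c_f$ precedes $c_0$. The shortest key is $h^{29}$. The resulting system has 10 plant states and 7 supervisor states. It resists all attackers with $N_A\le29$, but has a strong attack with $N_A=30$.

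### 4.2 The critical bound

Let $g(n)$ be the largest order of a permutation of $n$ points. Landau (1903) proved that $\ln g(n)\sim\sqrt{n\ln n}$.

**Theorem 1.** In each row of the table, every system of the class that has an unbounded attack satisfies the upper bound. For all sufficiently large $n$ and $m$ that meet the proviso, some system of the class with at most $n$ plant states and at most $m$ supervisor states satisfies the lower bound. Both statements hold for both goals.

| | Class | Upper bound on $N^*$ | Lower bound on $N^*$ | Proviso |
|---|---|---|---|---|
| (a) | all events observable | $nm$ | $(n-5)(m-2)/6$ | none |
| (b) | one compromised event | $m\,(g(n)+n^2)$ | $(m-2)\,g(n-5)/2$ | $m\ge2n$ |
| (c) | all systems | $nm2^n$ | $\Omega(m2^n/\sqrt n)$ | $m\ge n^5$ |

The lower bound in (a) uses one compromised event, and the lower bound in (c) uses two.

The role of Landau's function is familiar from unary automata (Chrobak, 1986). In (c), we force a word to visit all subsets of one cardinality, an idea from subset synchronization (Burkhard, 1976; see also Vorel, 2016).

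## 5 Embedding games in the attack structure

### 5.1 Definition

**Definition 4.** A *register game* $K$ has $k$ one-bit registers and $|K|$ nodes, one of which is initial. Each node is one of the following:

- a choice between two successors, made by the player Prover;
- a choice between two successors, made by the player Refuter;
- $\mathrm{write}(i,b)$, which sets register $i$ to $b$ and has one successor;
- $\mathrm{check}(i,b)$, which ends the play.

A position is a node together with a valuation $u\in\{0,1\}^k$. Play starts with $u=0^k$. Prover wins if the play ends at some $\mathrm{check}(i,b)$ with $u_i=b$. Refuter wins all other plays, including the infinite ones. The game is *positive* if $b=1$ at every check.

This is a finite reachability game, so from each position one player has a positional winning strategy. Larger choices are expressed by binary trees. An outright win or loss is expressed by a write followed by a check.

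Positive games are needed because the plant can expose a state of $B\setminus M$, but cannot expose the absence of one. We remove checks for 0 by keeping a count of the ones, as in the codes of Berger (1961).

**Lemma 3.** Let $K$ have $2r+\kappa$ registers. There is a positive game $K^+$ with $2r$ registers and $O(r(2^\kappa|K|+r))$ nodes, together with a map from positions of $K$ to positions of $K^+$. The map preserves the initial position, the winner and the moves at choice nodes.

### 5.2 Construction

**The plant.** For $r\ge2$, the plant $G_r$ has twelve events. They are $h,\alpha,\beta,\omega,\tau$ and the seven *work events*
$$\nu,\ \sigma,\ \rho,\ \mathrm{in}_0,\ \mathrm{in}_*,\ \mathrm{out}_0,\ \mathrm{out}_* .$$
Only $\tau$ is unobservable, only $\tau$ and $\omega$ are uncontrollable, and $\Sigma_a=\{h\}$.

There are $r+10$ states. They are the *ring cells* $0,\dots,r-1$, a *spare cell* $*$, and the nine states $x_0,x_1,x_{crit},x_{al},v_0,v_1,y,y_0,y_*$. The only critical state is $x_{crit}$. With $j$ ranging over $\{0,*\}$, the transitions are as follows.

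1. *Start.* $x_0\xrightarrow{h}x_1$, $\ x_0\xrightarrow{\nu,\alpha}y$, $\ x_1\xrightarrow{\nu}v_0$ and $x_1\xrightarrow{\alpha}x_{crit}$.
2. *Cells.* The events $h$ and $\sigma$ exchange $0$ and $*$ and fix the other cells. The event $\rho$ maps ring cell $i$ to $i-1\bmod r$ and fixes $*$. The events $\nu$ and $\mathrm{in}_j$ fix every cell. The event $\mathrm{out}_j$ is undefined at $j$ and fixes the other cells.
3. *Sources.* From each of $y,y_0,y_*$, the event $\mathrm{in}_j$ leads to $y_j$, and every other controllable event leads to $y$. Also, $y_j\xrightarrow{\tau}j$.
4. *Guard.* $v_0\xrightarrow{h}v_1$ and $v_0\xrightarrow{\tau}y$. Every work event leads from $v_1$ to $v_0$.
5. *Alarm.* $v_1\xrightarrow{\alpha}x_{al}$, $\ 1\xrightarrow{\beta}x_{al}$ and $x_{al}\xrightarrow{\omega}x_{al}$.

On an estimate that contains a source, $\mathrm{in}_j$ adds cell $j$ and $\mathrm{out}_j$ removes it. A guard state remains in an estimate exactly as long as $h$ alternates with work events.

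The two estimates store $2r$ registers. For $0\le j<r$, put
$$u_j=1\iff j\in B,\qquad u_{r+j}=1\iff j\notin M. \tag{2}$$

A string of work events is executed *regularly* if the plant executes one $h$ before each of them and the monitor receives only the work events. Regular execution has the following effects on the ring cells.

| String | Effect on $B$ | Effect on $M$ |
|---|---|---|
| $\nu\nu$ or $\sigma\sigma$ | none | none |
| $\nu\rho$ | rotation | rotation |
| $\mathrm{in}_*\nu$ | add $0$ | none |
| $\mathrm{out}_*\nu$ | remove $0$ | none |
| $\mathrm{in}_0\nu$ | none | add $0$ |
| $\mathrm{out}_0\nu$ | none | remove $0$ |

**Example 2.** In the third row, the plant executes $h\,\mathrm{in}_*\,h\,\nu$. In $B$, the content of cell $0$ moves to the spare cell, is overwritten there, and moves back. The monitor receives $\mathrm{in}_*\nu$, which changes only its spare cell.

For $0\le j<r$, let $s(j,e)=(\nu\rho)^j\,e\,\nu\,(\nu\rho)^{r-j}$, and put
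$$
\begin{aligned}
\mathrm{wr}(j,1)&=s(j,\mathrm{in}_*), & \mathrm{wr}(j,0)&=s(j,\mathrm{out}_*),\\
\mathrm{wr}(r+j,1)&=s(j,\mathrm{out}_0), & \mathrm{wr}(r+j,0)&=s(j,\mathrm{in}_0).
\end{aligned}
$$
By the table, regular execution of $\mathrm{wr}(i,b)$ sets $u_i$ to $b$ and preserves the other registers.

**The supervisor.** Let $K$ be a positive game with $2r$ registers. The supervisor $R_K$ has a state $q_\ell$ for each node $\ell$, and states $q_0,q_{init},q_{err},q_{test},q_{fin},q_{stop}$. It contains the following paths, each with fresh inner states.

- From $q_{init}$, the path $\mathrm{wr}(r,0)\cdots\mathrm{wr}(2r-1,0)$ leads to the initial node.
- From a node $\mathrm{write}(i,b)$, the path $\mathrm{wr}(i,b)$ leads to its successor.
- From a Prover node, the paths $\nu\nu$ and $\sigma\sigma$ lead to its two successors.
- From a Refuter node, the paths $\nu\nu$ and $h\sigma$ lead to its first and second successor.
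- From a node $\mathrm{check}(i,1)$, the path $\mathrm{wr}(i',1)(\nu\rho)^{j+r-1}$ leads to $q_{test}$. Here $j=i\bmod r$ and $i'=(i+r)\bmod 2r$.

The last path sets the other register stored at cell $j$ and rotates that cell to position 1. Hence, after its regular execution,
$$1\in B\setminus M\iff\text{the checked register had value }1. \tag{3}$$

Call $q_{init}$, the states $q_\ell$ and the inner states *working states*. At each working state without an $h$-transition, add one to $q_{err}$. Finally, add
$$q_0\xrightarrow{\nu}q_{init},\qquad q_0\xrightarrow{h,\alpha}q_{stop},\qquad q_{err}\xrightarrow{h}q_{err},\qquad q_{err}\xrightarrow{\alpha}q_{stop},$$
$$q_{test}\xrightarrow{h}q_{fin},\qquad q_{test}\xrightarrow{\alpha}q_{stop},\qquad q_{fin}\xrightarrow{\beta}q_{stop},$$
and self-loops on $\tau$ and $\omega$ at every state.

Let $G_r^o$ be the observer of $G_r$, with critical state $\{x_{crit}\}$. It is a fully observed plant with at most $2^{r+10}$ states.

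**Lemma 4.** The supervisor $R_K$ has $O(r(|K|+r))$ states. With either plant $G_r$ or $G_r^o$, it satisfies the assumptions of Section 2, and:

1. if Refuter wins $K$, there is a deletion-only strong attack;
2. if Prover wins $K$, there is no weak attack in any scenario.

## 6 Attacker memory and synthesis time

### 6.1 Attacker memory

**Theorem 2.** For all $r\ge2$ and $\kappa\ge0$, there is a supervisor with $O(r^2(r+\kappa)2^\kappa)$ states such that, with either plant $G_r$ or $G_r^o$:

1. a deletion-only strong attack exists;
2. every weak attack, in any scenario, has memory at least $4^r2^\kappa=\Omega(\mathsf N/\log^3\mathsf N)$.

By Lemma 1, memory $\mathsf N$ always suffices.

### 6.2 Synthesis time

An algorithm for Problem 1 outputs only one bit, so Theorem 2 does not bound its running time. For that purpose we need a sharp form of the relation between deterministic time and alternating space (Chandra et al., 1981).

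**Lemma 5.** There is a polynomial-time procedure that takes $k\ge16$ in unary and an inputless RAM program $P$ of length at most $k$, and returns a game with $k$ registers that has the following property. If $P$ halts within $2^k/k^3$ steps and uses numbers of at most $k^2$ bits, then Prover wins if and only if $P$ accepts.

The proof adapts the read-once memory and the routing network of Heath et al. (2023) and Heath (2023). Diagonalization, as in Cook and Reckhow (1973), then gives the following result.

**Theorem 3.** There is a constant $c$ such that the following holds for every rational $\theta\ge0$. Consider the systems with plant $G_r$ and $m\le r^c2^{\theta r}$. No deterministic algorithm with running time
$$O\big(2^{(2+\theta)r}/r^4\big)$$
distinguishes those that have a deletion-only strong attack from those that have no weak attack in any scenario. The same holds for the plants $G_r^o$. Both statements remain true if the monitor $\tilde R$ is supplied with the input.

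Proposition 1 decides these systems in time $O(r^{c+1}2^{(2+\theta)r})$, with $N_A$ fixed in the bounded scenario. The two bounds differ by a factor polynomial in $r$.

**Corollary 1.** For each goal and each scenario, even with one compromised event and at most twelve events in all:

1. For no $\varepsilon>0$ does a deterministic algorithm solve Problem 1 in time $(4-\varepsilon)^nm^{O(1)}$.
2. Under full observation, no deterministic algorithm runs in time $n^{2-\varepsilon}m^{O(1)}$. For some constant $c'$, none runs in time $O(s^3/\log^{c'}s)$, where $s=n+m$.
3. Under partial observation, Problem 1 is EXPTIME-complete.

## 7 Conclusion

An E-state records the attacker's estimate, the supervisor's state and the monitor's estimate. We have shown that, in the worst case, essentially all of this information is needed to carry out an attack. Deciding deterministically whether an attack exists takes nearly as long as listing all E-states. We have also found how large the edit bound must be for the bounded scenario to cover the unbounded one.

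Three gaps remain. Theorem 3 does not cover randomized algorithms. The bounds in Theorem 1(c) differ by a factor $O(n^{3/2})$. Finally, we do not know whether the factor $N_A$ in Proposition 1 is necessary when $N_A$ is part of the input.

## Appendix A. Proofs

### Proof of Lemma 1

Given an attack, let $Z$ be the set of E-states in which its histories end. This set is closed, and a successful history supplies the sequence.

Conversely, take a sequence with the fewest answers. Its non-initial answers are then given at distinct E-states. Define an attack function that starts with the initial answer of the sequence. If the sequence answers $e$ at $z$, use that answer whenever $e$ occurs at $z$. For every other $z\in Z$ and possible $e$, fix any answer that stays in $Z$. In the interruptible scenario, add the required prefixes.

All histories end in $Z$, and the sequence is one of them, so this is an attack. Labelling each history by its E-state shows that the memory is at most $\mathsf N$. ∎

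### Proof of Proposition 1

Each transition between E-states can be computed in time $O(n)$, or $O(1)$ under full observation.

For the bounded scenario, form a game with the following moves.

- At a position $z$, the plant selects a possible event $e$ and moves to $(z,e)$.
- From $(z,e)$, the attacker moves to $[z\cdot e,1]$ or $[z\cdot e_d,1]$, if defined.
- From $[z,j]$, the attacker moves to $z$, or to some defined $[z\cdot e_i,j+1]$ if $j<N_A$.

The attacker loses when it has no move. The positions $z$ from which it can avoid losing form the largest closed set $Z^*$. Backward propagation, with a counter of remaining successors at each position, computes $Z^*$ in time linear in the $O(N_A\mathsf N)$ edges. A search from $[z_0,0]$ that avoids the positions $z\notin Z^*$ then tests the condition of Lemma 1.

For the unbounded scenario, replace the positions $[z,j]$ by the strongly connected components of the graph of insertions. From a component, the attacker moves to a successor component or stops at any member. The component graph is acyclic, so every answer is finite. The same procedure now runs on $O(\mathsf N)$ edges.

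For the interruptible scenario, the closed sets are those of the bounded scenario with $N_A=1$. It remains to search for a path from $z_0$ to a goal that lies entirely in $Z^*$, using all three kinds of transitions. ∎

### Proof of Lemma 2

Fix $h\in\Delta$. The plant consists of $A$, five states $x_0,x_1,y_0,y_1,x_{crit}$, and the transitions
$$x_0\xrightarrow{h}x_1,\qquad x_0\xrightarrow{\nu}y_0,\qquad x_1\xrightarrow{\nu}y_1,\qquad y_1\xrightarrow{\alpha}x_{crit},$$
$$y_0\xrightarrow{\tau_s}s\ \ (s\in S),\qquad y\xrightarrow{\alpha}y\ \ (y\in Y),\qquad y_1\xrightarrow{\omega_t}t,\ \ t\xrightarrow{\omega_t}t\ \ (t\in T).$$
The controllable events are those of $\Delta\cup\{\nu,\alpha\}$, and only the $\tau_s$ are unobservable. If $S=\{s\}$, identify $y_0$ with $s$ and omit $\tau_s$.

The supervisor consists of $C$, two states $q_0$ and $q_{stop}$, and the transitions
$$q_0\xrightarrow{h}q_{stop},\qquad q_0\xrightarrow{\nu}c_0,\qquad c_f\xrightarrow{\alpha}q_{stop}.$$
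From every state, each $\omega_t$ leads to $q_{stop}$ and each $\tau_s$ is a self-loop.

The only string that reaches $x_{crit}$ is $h\nu\alpha$, and the supervisor prevents it. No controllable event is enabled needlessly, because all images $S\cdot w$ are nonempty.

Consider a successful history of a weak attack in the bounded or unbounded scenario. Only $q_0$ enables $\nu$, so the history before $\nu$ is $h_d$. The answer to $\nu$ inserts some word $w$. Afterwards $B=\{y_1\}$, the supervisor is at $c_0\cdot w$, and $M\cap Y=S\cdot w$.

The next event of the history is $\alpha$, so $c_0\cdot w=c_f$. Every $\omega_t$ is possible at this point and cannot be deleted, so it must be accepted. Hence $T\subseteq S\cdot w$. Thus $w$ is a key, and the answer has length at least $L+1$.

Conversely, delete an initial $h$, insert a shortest key after the following $\nu$, and make no other edit. The event $\alpha$ is then accepted and gives $B=\{x_{crit}\}$, where nothing is possible. Every other branch reaches $B=M$, from which passing all events is stealthy. This is a strong attack with $N_A=L+1$. ∎

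### Proof of Theorem 1

**Upper bounds.** Suppose that every path of insertions visits at most $D$ distinct E-states. Removing loops shortens any answer to length at most $D$ without changing its endpoint. Lemma 1 then gives $N^*\le D$.

Along a path of insertions, $B$ can only grow, so it takes at most $n$ values. This gives (c). Under full observation, $B$ is constant and $M$ is a singleton, which gives (a).

For (b), we use the following facts (Schwarz, 1970a,b). The powers of an $n\times n$ Boolean matrix are periodic from exponent $(n-1)^2+1$ on. Their period $\pi$ is the least common multiple of the periods of the strongly connected components that contain a cycle. In particular, $\pi\le g(n)$.

With one compromised event, there is only one maximal path of insertions from a given E-state. If no supervisor state repeats on it, it has at most $m$ states. Otherwise, after $a$ steps the supervisor enters a cycle of length $p$, where $a+p\le m$.

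Each turn of this cycle multiplies $M$ by one fixed Boolean matrix. It also applies to $B$ one fixed map that can only enlarge it, so $B$ is constant after $n-1$ turns. If the path lasts for $n^2+\pi$ turns, its E-state then equals the one after $n^2$ turns. It therefore visits at most
$$a+p(n^2+\pi)\le m(n^2+g(n))$$
distinct E-states.

**Lower bounds (a) and (b).** Let $\Delta=\{h\}$, and let $h$ act on $Y$ as a permutation of order $\pi$. Let $S$ contain one point of each cycle, and let $T=S\cdot h^{\pi-1}$. Let $C$ be a cycle whose length $p$ is coprime to $\pi$, with $c_f=c_0\cdot h^{p-1}$. Then $h^j$ is a key exactly when $j\equiv-1\pmod{\pi p}$. Lemma 2 gives $N^*=\pi p$.

For (a), use a single cycle whose length is the largest power of 2 not exceeding $n-5$. Let $p$ be the largest power of 3 not exceeding $m-2$.

For (b), take $|Y|=n-5$ and $\pi=g(n-5)$. By Bertrand's postulate, there is a prime $p$ with $(m-2)/2<p\le m-2$. Since $m\ge2n$, it exceeds $n-5$ and does not divide $\pi$.

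**Lower bound (c).** Put $r=n-8$, $k=\lfloor r/2\rfloor$, $\Delta=\{a,b\}$ and
$$Y=\{0,\dots,r-1\}\cup\{\mathit{carry},\mathit{bin},o\}.$$
The letter $a$ maps $i$ to $i-1\bmod r$, fixes $\mathit{carry}$ and $o$, and is undefined at $\mathit{bin}$. The letter $b$ acts as the cycle $0\to\mathit{carry}\to\mathit{bin}\to0$ and fixes all other states. Regard the elements of a subset of $Y$ as tokens. Tokens are never created.

A *sweep* is a word $b^{e_0}a\,b^{e_1}a\cdots b^{e_{r-1}}a$ with all $e_i\in\{0,1,2\}$. It rotates the ring once. If the bin is initially empty, it treats the cells $i=0,\dots,r-1$ in turn:

- if $e_i=0$, nothing changes;
- if $e_i=1$, the content of cell $i$ overwrites the carry, and the cell becomes empty;
- if $e_i=2$, the carry overwrites cell $i$, and the carry becomes empty.

With an empty carry, one sweep can therefore erase any set of cells. Two sweeps can move a token to any empty cell.

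Order the $k$-subsets $U$ of the ring by $\sum_{x\in U}2^x$. Suppose that $U$ is not the last set. Let $i=\min U$, and let $j$ be the least number above $i$ that is not in $U$. The successor of $U$ arises by replacing $\{i,\dots,j-1\}$ with $\{0,\dots,j-i-2\}\cup\{j\}$. This takes at most $r$ moves of tokens to empty cells. These moves are carried out by a word $w_{ij}$ of length $O(r^2)$ that depends only on $i$ and $j$.

Let $C$ have $c_f=c_0$ and accept the concatenations of *rounds*. A round has three parts:

1. a sweep with $e_x=0$ on some $k$-set $U$ other than the last, and $e_x=2$ elsewhere;
2. the word $w_{ij}$ determined by $U$;
3. the word $b^{3\lfloor m/6\rfloor}$, which acts as the identity.

During the first part, $C$ stores its place in the sweep, the number of cells kept, and $i$ and $j$ once they are known. The first two parts thus need $O(r^4)$ states. The third is a single shared path of at most $m/2$ states. Hence $|C|\le m-2$ when $m\ge n^5$ and $n$ is large.

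Let $S$ be the first $k$-set together with $o$, and let $T$ be the last $k$-set. The token at $o$ keeps all images nonempty. A key cannot lose any of the other $k$ tokens. In each of its rounds, $U$ must therefore be the actual content of the ring, and the round replaces $U$ by its successor.

It follows that a key exists and has exactly $\binom rk-1$ rounds. Its length is $\Omega(m2^n/\sqrt n)$, and Lemma 2 applies. ∎

### Proof of Lemma 3

First store the last $\kappa$ registers in the nodes. A write to such a register becomes a Prover choice with two equal successors. A check of it becomes an outright win or loss. This gives an equivalent game with $2r$ registers and $O(2^\kappa|K|)$ nodes.

Next, add a counter $c\in\{0,\dots,2r\}$ to the nodes. Map a position with valuation $u$ to its copy with $c=|u|$, the number of ones in $u$. Choice nodes leave $c$ unchanged.

A *declared write* of $b$ to register $i$ has a declaration $d\in\{0,1\}$, which is meant to be the old value of the register. If $d=1$, Refuter may challenge it by moving to $\mathrm{check}(i,1)$. If there is no challenge, $b$ is written and $c$ becomes $c+b-d$. Prover loses if $c$ leaves its range.

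Replace each write by a declared write in which Prover chooses $d$. Replace each $\mathrm{check}(i,b)$ by a declared write of 0 to register $i$ with $d=b$, followed by a final phase shared by all checks. In that phase, 0 is written to every register in turn, with declarations chosen by Prover. Prover then wins if and only if $c=0$. The resulting game is positive and has the stated size.

If Prover wins the original position, she follows her strategy and declares truthfully. Then $c=|u|$ throughout, and she wins whether or not Refuter challenges.

If Refuter wins the original position, he follows his strategy and challenges exactly the false declarations of 1. Such a challenge wins. Every unchallenged write increases $c-|u|$ by $u_i-d\ge0$.

Suppose that the play reaches an original $\mathrm{check}(i,b)$. Then $u_i\ne b$, so the forced declaration is false. Either Refuter challenges it, or $c-|u|$ becomes positive and stays positive. In the second case $c\neq0$ at the end, and Prover loses. ∎

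### Proof of Lemma 4

The size bound follows from the lengths of the paths. Since $\tau$ is uncontrollable, the map $(B,q,M)\mapsto(\{B\},q,\{M\})$ identifies the reachable E-states for $G_r$ with those for $G_r^o$. It preserves both goals, because the only reachable estimate that contains $x_{crit}$ is $\{x_{crit}\}$. It suffices to treat $G_r$.

The only string that reaches $x_{crit}$ is $h\alpha$, and the supervisor prevents it. The controllable events enabled at $q_0$ are defined at $x_0$. At every supervisor state other than $q_0$ and $q_{stop}$, both estimates contain a source, and $M$ contains no guard state. Every enabled controllable event is then possible and accepted. In particular, the assumptions of Section 2 hold. Note also that insertions never change $B$.

**Part 1.** Fix a positional winning strategy for Refuter. If the first event is not $h$, the attacker never edits. Otherwise it deletes this $h$. If $\alpha$ follows, it is accepted and $B=\{x_{crit}\}$, so the strong goal is met.

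If $\nu$ follows, the attacker deletes every later $h$, with two exceptions. It passes $h$ if $v_0\in B$ and either

- the supervisor is at $q_{test}$, or
- the supervisor is at a Refuter node where the strategy, for the valuation (2), selects the second successor.

Only $\omega$ could reveal this attack. So we must show that $x_{al}$ never lies in $B\setminus M$.

The supervisor never enters $q_{err}$. At $q_{test}$ we have $v_1\notin B$, because that state is entered by a work event and any $h$ that produces $v_1$ is passed. Hence $\alpha$ never puts $x_{al}$ into $B$.

The event $\beta$ occurs only at $q_{fin}$, and this state is entered only from an E-state with $v_0\in B$. In that case the plant has alternated $h$ with work events from the start. All paths were therefore executed regularly, except for the paths $h\sigma$, which act as the identity on the cells of both estimates. So the run has followed a play consistent with Refuter's strategy.

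The check that ends this play fails, and (3) gives $1\notin B\setminus M$. The last $h$ does not move cell 1. Thus $\beta$ puts $x_{al}$ into $B$ only if it also puts it into $M$.

**Part 2.** Let $f_A$ be a weak attack. We show that Refuter wins $K$. Whenever $f_A$ offers several answers, any of them may be chosen in what follows.

The event $\alpha$ must be enabled after the plant's first $h$, so $h_d$ is a history. Let the plant continue with $\nu$. The supervisor enters $q_{init}$ with $v_0\in B$ and with both rings empty.

No later history can end in either of these situations:

- (E1) $v_1\in B$, and the supervisor is at $q_{err}$ or $q_{test}$;
- (E2) $1\in B\setminus M$, and the supervisor is at $q_{fin}$.

Indeed, the plant could execute $\alpha$ in (E1) and $\beta$ in (E2). This leads to $q_{stop}$ with $x_{al}\in B\setminus M$. No insertion is accepted there. The event $\omega$ is possible, but is neither accepted nor deletable, so $f_A$ cannot be both admissible and stealthy.

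Now suppose that a work event has just brought the supervisor to a working state $q$, with $v_0\in B$. Whatever is inserted after that event, $h$ remains enabled. Let the plant execute $h$, and let the attacker answer. Now $v_1\in B$, so by (E1) the supervisor is not at $q_{err}$.

Consequently, since the work event the supervisor has received either no $h$, or exactly one $h$ with $q$ a Refuter node. Let the plant execute the next work event on the supervisor's path, choosing between $\nu$ and $\sigma$ at a Prover node. This restores $v_0\in B$.

By repeating this step, the plant forces the initialization and then a play of $K$, with registers given by (2). The plant makes Prover's choices, and the attacker's edits make Refuter's choices. We claim:

$$\text{no such play reaches a position won by Prover.} \tag{4}$$

Otherwise the plant follows Prover's winning strategy from that position. By (3), it reaches $q_{test}$ with $v_0\in B$ and $1\in B\setminus M$. If the attacker now inserts $h$, we obtain (E2). If not, the plant executes $h$. After the answer, the supervisor is at $q_{test}$ or at $q_{fin}$, which gives (E1) or (E2).

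This proves (4). Applied to the initial position, it shows that Refuter wins. ∎

### Proof of Theorem 2

Let $k=2r+\kappa$, and let $K$ be the following game with $O(k)$ nodes. Prover writes a bit of her choice into each register and then selects an index $i$. Refuter selects a bit $b$, and the play ends at $\mathrm{check}(i,1-b)$.

Refuter wins by selecting $b=u_i$. By Lemmas 3 and 4, the supervisor $R_{K^+}$ has the stated size and admits a deletion-only strong attack.

Let $f_A$ be any weak attack, and consider the plays forced in Part 2 of the preceding proof. For each $u\in\{0,1\}^k$, let the plant write $u$ with truthful declarations. By (4), the attacker challenges none of them. We obtain a history $s_u$ that ends with the answer to the last work event before the selection of $i$.

Suppose that $s_u$ and $s_{u'}$ have the same label, where $u_i\ne u'_i$. The selection of $i$ uses the same plant events after both histories. Continue both with these events and one more $h$. By Definition 2, we may choose the same answers in both continuations. The attacker then selects the same $b$ in both. One of the two plays enters a position won by Prover, which contradicts (4).

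The memory is therefore at least $2^k$. We have $\mathsf N=O(k^32^k)$, and Lemma 1 gives $2^k\le\mathsf N$. Hence $2^k=\Omega(\mathsf N/\log^3\mathsf N)$. ∎

### Proof of Lemma 5

The game will be built from $P$ and $k$ without running $P$. In proving it correct, we assume that $P$ respects the stated bounds. Put $w=k^2$ and $H=2^{k-1}$.

**Step 1: a computation with distinct requests.** We describe bit strings $W_0,\dots,W_{H-1}$ of a common polynomial length, called records. Each has a $k$-bit address field $a(t)$. They satisfy
$$W_{t+1}=\Phi\big(W_t,\,W_{a(t)\bmod H}\big),\qquad a(t)\bmod H\le t,\qquad a\text{ is injective}. \tag{5}$$
Here $W_0$ and the Boolean circuit $\Phi$ are computable in polynomial time.

Represent the memory of $P$ as a binary tree of depth $w$ with one word at each leaf. Besides $a(t)$, the record $W_t$ holds the time $t$, the processor state, a root pointer, a buffer of $w+1$ tree nodes, and one *published* tree node. A pointer is either the index of the record that published the node, or null for an all-zero subtree.

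To fetch the node published in $W_s$, the machine sets $a(t)=H+s$. When it needs no node, it sets $a(t)=t$.

A load or store first fetches the non-null nodes on the path to the addressed leaf, one per step. It then publishes fresh copies of all $w+1$ nodes of the path, from the leaf upward, with the word and the pointers updated. A fetched node is no longer in the tree and is never fetched again. This gives (5).

Each step is a polynomial-time function of two records, which yields $\Phi$. An instruction takes at most $4w$ steps, and $4w\cdot2^k/k^3<H$. After halting, the machine idles. A designated bit of $W_{H-1}$ therefore tells whether $P$ accepts.

**Step 2: routes from $t$ to $a(t)$.** For $0\le j\le k$, let $p_j(t)$ consist of the leading $j$ bits of $a(t)$. Let $\eta_j(t)$ be the $k$-bit number that starts with $p_j(t)$ and whose other $k-j$ bits encode
$$\#\{s<t:\ p_j(s)=p_j(t)\}.$$
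This count fits because $a$ is injective. Each $\eta_j$ is injective, with $\eta_0(t)=t$ and $\eta_k(t)=a(t)$.

For $j<k$, let $d_j(t)$ be the $(j+1)$st leading bit of $a(t)$. For $0\le i\le k$, let $\eta_{j,i}(t)$ take its lowest $i$ bits from $\eta_{j+1}(t)$ and its other bits from $\eta_j(t)$.

We claim that $\eta_{j,i}$ is injective on each set $\{t:d_j(t)=d\}$. Suppose that $s<t$ lie in this set and have the same image. The image starts with $p_j$, so $p_{j+1}(s)=p_{j+1}(t)$. Counting the requests between $s$ and $t$ gives
$$0<\eta_{j+1}(t)-\eta_{j+1}(s)\le\eta_j(t)-\eta_j(s)<2^i .$$
The last inequality holds because the upper $k-i$ bits of $\eta_j(s)$ and $\eta_j(t)$ agree. But the lowest $i$ bits of $\eta_{j+1}(s)$ and $\eta_{j+1}(t)$ agree, so their difference is divisible by $2^i$. This is a contradiction.

**Step 3: local rules.** Define partial tables, indexed by $k$-bit numbers, as follows. For $t<H$ and $d=d_j(t)$, put
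$$
\begin{aligned}
W(t)&=W_t,\\
A_j(\eta_j(t))&=a(t),\\
C_j(\eta_j(t))&=(c_0,c_1),\quad\text{where } c_b=\#\{s\le t:\ p_{j+1}(s)=p_j(t)\,b\},\\
F_{j,d,i}(\eta_{j,i}(t))&=\big(a(t),\,\eta_{j+1}(t)\big),\\
V_j(\eta_j(t))=V_{j,d,i}(\eta_{j,i}(t))&=W_{a(t)\bmod H}.
\end{aligned}
$$
The tables $A_j$ and $V_j$ exist for $j\le k$, and the other indexed tables for $j<k$. All remaining entries are undefined. By Step 2, these definitions are consistent.

Let $u_i$ be bit $i$ of $u$, counted from the lowest bit $u_0$, and let $u[i{:=}b]$ be $u$ with this bit set to $b$. In the rules below, $i,j<k$ and $b,d\in\{0,1\}$.

1. $W(u)=W_0$, if $u=0$.
2. $W(u)=\Phi(W(u-1),V_0(u-1))$, if $0<u<H$.
3. $A_0(u)$ is the address field of $W(u)$.
4. Let $d$ be the $(j+1)$st leading bit of $A_j(u)$. If $2^{k-j}$ divides $u$, then $C_j(u)$ is $(0,0)$ with component $d$ increased by one. As a separate rule, if it does not, then $C_j(u)$ is $C_j(u-1)$ with component $d$ increased by one.
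5. $F_{j,d,0}(u)=(A_j(u),x)$, if the $(j+1)$st leading bit of $A_j(u)$ is $d$. Here $x$ consists of the leading $j+1$ bits of $A_j(u)$, followed by $C_j(u)_d-1$ written in $k-j-1$ bits.
6. $F_{j,d,i+1}(u)=F_{j,d,i}(u[i{:=}b])$, if bit $i$ of the second component of the latter entry is $u_i$.
7. $A_{j+1}(u)$ is the first component of $F_{j,d,k}(u)$.
8. $V_k(u)=W(u[k-1{:=}0])$, if $A_k(u)$ is defined.
9. $V_{j,d,k}(u)=V_{j+1}(u)$, if $F_{j,d,k}(u)$ is defined.
10. $V_{j,d,i}(u)=V_{j,d,i+1}(u[i{:=}b])$, if bit $i$ of the second component of $F_{j,d,i}(u)$ is $b$.
11. $V_j(u)=V_{j,d,0}(u)$.

The rules are *sound*: if the entries that a rule reads are defined and its condition holds, then the entry it produces is defined and has the stated value. In the second case of rule 4, $u-1$ is the $\eta_j$-image of the preceding request with the same prefix $p_j$. In rules 6 and 10, the two indices are $\eta_{j,i}(t)$ and $\eta_{j,i+1}(t)$ for one and the same $t$. The other rules follow directly from (5) and the definitions.

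The rules are also *complete*: every defined entry has a finite derivation. We use induction on $t$. Rule 1 or 2 derives $W(t)$. Rules 3–7 carry the request from $t$ to $a(t)$, and rule 4 additionally needs only an entry of an earlier request. Rule 8 reads a record that has already been derived, since $a(t)\bmod H\le t$. Rules 9–11 carry this record back to $V_0(t)$.

**Step 4: the game.** Split each rule that mentions $u-1$ into $k$ rules, according to the position of the lowest 1 in $u$. Every rule now reads only entries whose indices arise from $u$ by overwriting a fixed set of bits with fixed values. There are polynomially many rules.

Express the value and the condition of each rule by a polynomial-size NAND circuit. Its inputs are the bits of $u$ and of the entries read. Add redundant gates so that every input has a path to the condition gate.

The $k$ registers hold $u$. The main nodes of the game are claims of two forms:

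- "bit $x$ of the entry $E(u)$ is $b$", for a table $E$;
- "this gate of this rule has value $b$ at $u$".

They are played as follows.

- At a table claim, Prover selects a rule for $E$. Refuter selects either the claim that its condition gate is 1, or the claim that its output $x$ is $b$.
- At a NAND gate, Prover selects values for both inputs that yield $b$. Refuter selects one of the two resulting claims.
- At an input $u_i$, the play ends with $\mathrm{check}(i,b)$.
- At an input that reads a table, the prescribed bits of $u$ are overwritten. Play continues at the corresponding table claim.

We show by induction on the number of moves in which Prover can force a win that every claim she wins is true. For a gate, this includes the assertion that all entries feeding it are defined. The step is immediate at inputs and at NAND gates. At a table claim, winning the condition claim shows that all entries read are defined and that the condition holds. Soundness and the output claim then give the asserted value.

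Conversely, completeness and induction on derivations show that Prover wins every true table claim.

The game begins by writing $H-1$ into the registers and claiming that the acceptance bit of $W(u)$ is 1. It is constructed in polynomial time, and Prover wins it exactly when $P$ accepts. ∎

### Proof of Theorem 3

Let the games of Lemma 5 have at most $k^{c_0}$ nodes, where $c_0\ge1$, and put $c=c_0+3$. Suppose that an algorithm $\mathcal A$ contradicts the theorem for some $\theta$.

For a program $P$, let $P[P,r]$ be the inputless program that stores the text of $P$ and the number $r$ as an input and then runs $P$. Define a program $D$ that acts on input $(P,r)$ as follows.

1. It sets $\kappa=\lfloor\theta r\rfloor$ and $k=2r+\kappa$. It rejects if $r<2$, if $k<16$, or if $P[P,r]$ is longer than $k$.
2. It applies Lemma 5 to $k$ and $P[P,r]$, obtaining a game $K$.
3. It builds $R_{K^+}$, the plant $G_r$ or $G_r^o$, and the monitor.
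4. It runs $\mathcal A$ in a separate part of memory, and accepts exactly when $\mathcal A$ reports an attack.

The supervisor has $O(r^22^\kappa k^{c_0})$ states, which is at most $r^c2^{\theta r}$ for large $r$. By Lemma 4, the system is of one of the two kinds that $\mathcal A$ distinguishes.

The reachable part of the monitor has at most $2^{r+10}m$ states, for either plant. Steps 1–3 therefore take time $2^{r+\kappa}r^{O(1)}$. Step 4 takes time $O(2^k/r^4)$. All numbers have $O(r)$ bits.

Now take $P=D$ and let $r$ be large. The program $D[D,r]$ has length $O(\log r)\le k$. It halts within $2^k/k^3$ steps and uses numbers of at most $k^2$ bits. Lemmas 3–5 give
$$D[D,r]\text{ accepts}\iff\text{Prover wins }K\iff\text{there is no attack}\iff D[D,r]\text{ rejects}.$$
This is a contradiction. ∎

### Proof of Corollary 1

An algorithm for any goal and any scenario distinguishes the two kinds of systems in Theorem 3.

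For part 1, take $\theta=0$ and the plants $G_r$, so that $n=r+10$ and $m\le r^c$. For the first assertion of part 2, take $\theta=0$ and the plants $G_r^o$, so that $n\le2^{r+10}$. In both cases, the assumed running time would be $O(4^r/r^4)$.

For the second assertion of part 2, take $\theta=1$ and the plants $G_r^o$. Then $s=O(r^c2^r)$. With $c'=3c+4$, the assumed running time would be $O(8^r/r^4)$.

For part 3, membership follows from the procedure of Proposition 1, whose cost is polynomial in $|\Sigma|$. For hardness, take a language in EXPTIME and a word $x$. Let $P$ be an inputless program that contains $x$ and accepts exactly when $x$ is not in the language. It meets the bounds of Lemma 5 for some $k=2r$ polynomial in $|x|$. Lemmas 3–5, with $\kappa=0$, produce $G_r$ and $R_{K^+}$ in polynomial time. This system has an attack exactly when $x$ is in the language. ∎
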